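\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gt}{\tilde{\mathbf{g}}}

\title{Local SGD with Periodic Averaging:\\ A One-Step Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haddadpour, Kamani, Mahdavi and Cadambe stated a last-iterate bound for local SGD under the Polyak--\L{}ojasiewicz condition, with $p$ machines, $T$ iterations and averaging period $\tau$. We give a short proof in which only consecutive iterations are compared. The optimality gap, plus the disagreement between machines weighted by a countdown to the next averaging, satisfies a recursion of the same form as serial SGD. For $T\ge 48\kappa p\tau$, where $\kappa$ is the condition number, this gives their bound with its original learning rate and constants, and even without its last term. For every $T$ it gives a corrected bound, whose last term is larger by a factor of order $p$. The correction is necessary: we show that the bound as printed is false when $p\tau$ is much larger than $T$. The same proof covers adaptive synchronization.
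\end{abstract}

\section{Introduction}
Suppose that $p$ machines, each able to sample mini-batches from a common data set, cooperate to solve
\begin{equation}
\min_{\x\in\mathbb{R}^d}F(\x),
\end{equation}
where $F$ is a smooth and possibly non-convex training loss. In \emph{local SGD} every machine takes $T$ stochastic gradient steps on its own copy of the model, and the copies are averaged once every $\tau$ steps. The aim is a \emph{linear speedup}, meaning an error of $O(1/(pT))$, with few communication rounds. The main theorem of Haddadpour, Kamani, Mahdavi and Cadambe \cite[Theorem~1]{hkmc} bounds the error under the Polyak--\L{}ojasiewicz (PL) condition. From it they conclude that $O((pT)^{1/3})$ rounds are enough.

The difficulty lies in the \emph{consensus error}, the mean squared distance of the local models from their average. The usual analysis unrolls it into a sum over all gradients since the last averaging. It inserts this sum into a descent inequality, and then shows that the accumulated coefficient of each past gradient has the right sign. This bookkeeping is heaviest when the learning rate varies and the last iterate is wanted. We therefore ask: \emph{can the theorem be proved without ever looking back more than one step?}

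\begin{table}[ht]
\centering
\caption{How analyses of local SGD with gradient-dependent noise treat the consensus error.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
Analysis & Setting for the $O(1/(pT))$ rate & Consensus error\\
\midrule
\cite{hkmc} & PL & unrolled; one sign condition per past gradient\\
\cite{sk} & strongly quasi-convex (up to logarithms) & unrolled; summed against slowly varying weights\\
\cite{sop20,sop21} & strongly convex & contracted by convexity, then unrolled\\
This paper & PL & carried in a potential; never unrolled\\
\bottomrule
\end{tabular}
\end{table}

It can, and Table~\ref{tab} places the resulting proof among earlier ones. Our contributions are the following.
\begin{itemize}
\item We reduce the analysis to one linear combination of two one-step inequalities, followed by a telescoping sum. No convergence result or lemma is imported.
\item We prove the inequality of \cite{hkmc} exactly as printed when $T\ge48\kappa p\tau$, and a corrected inequality for all $T$. Unequal averaging periods need no further argument.
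\item We show that the printed inequality does not hold for all parameters, so no proof can cover its whole stated range. Its last term contains a spurious factor $1/p$. The $O((pT)^{1/3})$ conclusion survives when $T=\Omega(p^2)$.
\end{itemize}

\section{Other Related Work}
\textbf{Upper bounds.} Tracking the average of the local models with polynomial weights follows Stich \cite{stich}. Sharper bounds under convexity or quasi-convexity appear in \cite{sk,kmr,woodworth,sop20,sop21}. The proof closest to our setting, apart from \cite{hkmc}, is that of Spiridonoff, Olshevsky and Paschalidis \cite{sop20,sop21}. It treats the last iterate, decaying learning rates and the same noise model, but it uses strong convexity. Our corrected last term has the order found in \cite{kmr,sop21} for strongly convex losses. Non-convex losses are treated in \cite{qin} under strong growth, and in \cite{hm,wang} with heterogeneous data.

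\medskip\noindent\textbf{Potentials that count down.} Reddi et al.\ \cite{reddi} analyze non-convex SVRG by adding to the objective a squared distance whose weight falls to zero at the end of an epoch. A related potential is used for the steps of a single client in the analysis of Mime \cite{mime}. We borrow this device. Our two one-step inequalities are also standard: the first is in \cite{hkmc}, and the second is a drift recursion of the kind used in \cite{scaffold}. What we add is a weight for the consensus error under which the whole potential contracts at the PL rate, throughout the range of learning rates allowed in \cite{hkmc}.

\medskip\noindent\textbf{Lower bounds.} Woodworth et al.\ \cite{woodworth} and Glasgow, Yuan and Ma \cite{gym} showed that, on a piecewise quadratic, local steps create a bias that no number of machines removes. Our counterexample adapts their construction to the decaying learning rate of \cite{hkmc}. The same function is used in the simulations of \cite{sop21}.

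\section{Local SGD with Periodic Averaging}
\textbf{The algorithm.} Following \cite{hkmc}, we call the method LUPA-SGD$(\tau)$. Its \emph{synchronization times} are the multiples of $\tau$, including $0$, and the final time $T$. All machines start from the same point $\x^{(0)}$. At iteration $t=0,\dots,T-1$, machine $j$ computes a stochastic gradient $\gt_j^{(t)}$ at $\x_j^{(t)}$ from a mini-batch of size $B$, and sets
\begin{equation}
\x_j^{(t+1)}=
\begin{cases}
\frac1p\sum_{i=1}^p\big(\x_i^{(t)}-\eta_t\gt_i^{(t)}\big)&\text{if $t+1$ is a synchronization time},\\[2pt]
\x_j^{(t)}-\eta_t\gt_j^{(t)}&\text{otherwise}.
\end{cases}
\end{equation}
The output is $\xb^{(T)}$, where $\xb^{(t)}=\frac1p\sum_j\x_j^{(t)}$.

\medskip\noindent\textbf{Assumptions.} These are the assumptions of \cite{hkmc}. Write $\g_j^{(t)}=\nabla F(\x_j^{(t)})$, and let $\E_t$ denote expectation given the samples drawn before iteration $t$.

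\begin{assumption}[Unbiased estimation]\label{a1}
Given the earlier samples, $\gt_1^{(t)},\dots,\gt_p^{(t)}$ are independent and $\E_t\gt_j^{(t)}=\g_j^{(t)}$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a2}
There are $C,\sigma\ge0$ such that $\E_t\|\gt_j^{(t)}-\g_j^{(t)}\|^2\le C\|\g_j^{(t)}\|^2+\sigma^2/B$.
\end{assumption}

\begin{assumption}[Smoothness and PL]\label{a3}
The gradient of $F$ is $L$-Lipschitz, $F$ has minimum value $F^*$, and $\|\nabla F(\x)\|^2\ge2\mu(F(\x)-F^*)$ for all $\x$, where $0<\mu\le L$.
\end{assumption}

The inequality $\mu\le L$ is automatic unless $F$ is constant. We put $\kappa=L/\mu$. See \cite{kns} for background on the PL condition.

\section{Convergence Analysis}
We first recall the statement in the revised arXiv version of \cite{hkmc}, and then give our results. The proofs are in the appendices. Let $\zeta_t=\E[F(\xb^{(t)})-F^*]$. The learning rate is
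\begin{equation}\label{rate}
\eta_t=\frac{4}{\mu(t+a)},\qquad a=\alpha\tau+4,\qquad
\alpha\ge\max\Big\{\frac{4}{\ln[\Lambda D(\beta+D)]},\ \beta+D\Big\},
\end{equation}
where
\[
\beta=\frac{4(\kappa(1+C/p)-1)}{\tau},\qquad \Lambda=\frac{p\tau}{32(p+1)\kappa^2(C+\tau)},
\]
and $D>0$ is any number for which the logarithm is positive. This positivity is implicit in \cite{hkmc}, whose derivation divides an inequality by the logarithm, and it cannot be dropped (Remark~\ref{rem:log}). The choice $\alpha=20\kappa(1+C)$ is always allowed, with $D=16\kappa\sqrt{1+C}$.

The bound printed in \cite[Theorem~1]{hkmc} is
\begin{equation}\label{printed}
\zeta_T\le R_1+R_2+R_3,
\end{equation}
with
\begin{gather*}
R_1=\frac{a^3}{(T+a)^3}\,\zeta_0,\qquad R_2=\frac{4\kappa\sigma^2T(T+2a)}{\mu pB(T+a)^3},\\
R_3=\frac{64\kappa^2\sigma^2(p+1)(\tau-1)}{\mu p^2B(T+a)^3}\Big[\frac{\tau(\tau-1)(2\tau-1)}{6a^2}+4(T-1)-3\tau\Big].
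\end{gather*}

\begin{theorem}\label{main}
Run LUPA-SGD$(\tau)$ with the learning rate \eqref{rate}, under Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}
\item[(a)] For every $T\ge1$,
\begin{equation}\label{bound}
\zeta_T\le\frac{a^3}{(T+a)^3}\,\zeta_0+\frac{4\kappa\sigma^2T(T+2a+7)}{\mu pB(T+a)^3}+\frac{64\kappa^2\sigma^2(\tau-1)T}{\mu B(T+a)^3}.
\end{equation}
In particular, $\zeta_T\le R_1+R_2+pR_3$ whenever $2\le\tau\le T-2$.
\item[(b)] If $T\ge48\kappa p\tau$, then $\zeta_T\le R_1+R_2$, and hence \eqref{printed} holds as printed.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Treat $\mu,L,C,\sigma,\alpha$ and $\zeta_0$ as constants. If $\tau=O\big(T^{2/3}/(pB)^{1/3}\big)$ and $T=\Omega(p^2/B)$, then $\zeta_T=O(1/(pBT))$.
\end{corollary}

Indeed, the three terms of \eqref{bound} are $O(\tau^3/T^3)$, $O(1/(pBT))$ and $O(\tau/(BT^2))$, and the two hypotheses give $\tau=O(T/p)$. For fixed $B$, this is a linear speedup with $O((pT)^{1/3})$ rounds.

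The lower bounds on $T$ in part (b) and in the corollary are absent from \cite{hkmc}. The next result shows that they are needed.

\begin{proposition}\label{lower}
There is a one-dimensional strongly convex problem with $\mu=1$, $L=2$, $C=0$, $B=1$, $\sigma>0$ and $\zeta_0=0$ such that, for the allowed value $\alpha=40$ and all $p\ge1$, $\tau\ge2$ and $T\ge a$,
\[
\zeta_T\ge2\cdot10^{-6}\,\frac{\sigma^2\tau}{T^2},\qquad\text{whereas}\qquad R_1+R_2+R_3\le\frac{60\sigma^2}{pT}.
\]
Thus \eqref{printed} is false for this problem whenever $p\tau>3\cdot10^7\,T$.
\end{proposition}

So at $\kappa=2$, both the last term of \eqref{bound} and the threshold in part (b) are optimal up to absolute constants. Taking $p=T=\tau^3\to\infty$ makes $pT\zeta_T$ unbounded, so Corollary~\ref{cor} also fails without its hypothesis on $T$.

\begin{remark}
The factor $p$ is lost in the proof of \cite[Lemma~3]{hkmc}. A bound for one machine is summed there over all machines, but its term $\sigma^2/B$ is counted only once. Separately, the $7$ in \eqref{bound} repairs an index shift. For $T=\tau=1$, $F(x)=x^2/2$, $x^{(0)}=0$ and noise variance $\sigma^2/B$, the exact error $8\sigma^2/(pBa^2)$ slightly exceeds $R_1+R_2+R_3$.
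\end{remark}

\subsection{Comparison with existing proofs}
Let $V_t$ be the consensus error and $r_t$ the number of steps left until the next synchronization. We use the potential
\[
\Phi_t=\zeta_t+\tfrac12L^2\eta_t\,b(r_t)\,V_t,
\]
where $b(r)$ is an explicit weight of order $r$, with $b(0)=0$. Disagreement costs $\frac12L^2\eta_tV_t$ per step in the descent inequality, and $\Phi_t$ charges this cost in advance for the steps that remain. Each tick of the countdown then pays for the current step, which gives
\[
\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+\frac{L\eta_t^2\sigma^2}{2B}\Big(\frac1p+4L\eta_tr_{t+1}\Big).
\]
This is the textbook recursion for serial SGD under the PL condition, with a rescaled variance. Moreover, $\Phi_t=\zeta_t$ at every synchronization time.

Three stages of the earlier proofs in Table~\ref{tab} disappear.
\begin{itemize}
\item There is no multi-step bound on $V_t$, such as \cite[Lemma~3]{hkmc} or \cite[Lemma~3]{sop20}.
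\item There is no double sum over past gradients to rearrange, as in \cite[Lemma~4]{hkmc}.
\item There are no accumulated coefficients to estimate, as in \cite[Lemma~5]{hkmc} or through the slowly varying weights of \cite{sk}. Only the current gradients appear, and the hypothesis on $\alpha$ gives their coefficient the right sign.
\end{itemize}

\section{Adaptive LUPA-SGD}
The variant ADA-LUPA-SGD$(\tau_1,\dots,\tau_E)$ of \cite{hkmc} averages after consecutive periods of lengths $\tau_1,\dots,\tau_E$, where $T=\sum_i\tau_i$. A countdown does not require equal periods, so we also obtain a corrected form of \cite[Theorem~2]{hkmc}.

\begin{theorem}\label{ada}
Under Assumptions \ref{a1}--\ref{a3}, run ADA-LUPA-SGD$(\tau_1,\dots,\tau_E)$ with the learning rate \eqref{rate} for an integer $\tau\ge\max_i\tau_i$. Then Theorem~\ref{main} remains true, and $(\tau-1)T$ may be replaced by $\sum_{i=1}^E\tau_i(\tau_i-1)$ in \eqref{bound}.
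\end{theorem}

In particular, the results do not depend on whether the first period is indexed from $0$ or from $1$.

\section{Conclusion and Future Work}
One potential reduces local SGD under the PL condition to the recursion of serial SGD. It proves the bound of \cite{hkmc} when $T\ge48\kappa p\tau$, and a corrected bound for all $T$. Our lower bound has $\kappa=2$, so we have not determined how the exact range of validity of \eqref{printed} depends on $\kappa$. It would also be useful to know whether the same potential shortens the analysis for heterogeneous data.

\begin{thebibliography}{99}\small
\bibitem{gym} M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022. arXiv:2111.03741.
\bibitem{hkmc} F. Haddadpour, M. M. Kamani, M. Mahdavi and V. R. Cadambe. Local SGD with periodic averaging: tighter analysis and adaptive synchronization. \emph{NeurIPS}, 2019. Revised version, arXiv:1910.13598.
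\bibitem{hm} F. Haddadpour and M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.
\bibitem{kns} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{mime} S. P. Karimireddy, M. Jaggi, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich and A. T. Suresh. Mime: mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606, 2020.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich and A. T. Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{kmr} A. Khaled, K. Mishchenko and P. Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. \emph{AISTATS}, 2020.
\bibitem{qin} T. Qin, S. R. Etesami and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.
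\bibitem{reddi} S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos and A. Smola. Stochastic variance reduction for nonconvex optimization. \emph{ICML}, 2016.
\bibitem{sop20} A. Spiridonoff, A. Olshevsky and I. Ch. Paschalidis. Local SGD with a communication overhead depending only on the number of workers. arXiv:2006.02582, 2020.
\bibitem{sop21} A. Spiridonoff, A. Olshevsky and I. Ch. Paschalidis. Communication-efficient SGD: from local SGD to one-shot averaging. \emph{NeurIPS}, 2021. arXiv:2106.04759.
\bibitem{stich} S. U. Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019. arXiv:1805.09767.
\bibitem{sk} S. U. Stich and S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. arXiv:1909.05350, 2019.
\bibitem{wang} Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.
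\bibitem{woodworth} B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir and N. Srebro. Is local SGD better than minibatch SGD? \emph{ICML}, 2020. arXiv:2002.07839.
\end{thebibliography}

\newpage
\appendix
\noindent\textbf{Notation.} We write
\[
s=\frac{\sigma^2}{B},\qquad
V_t=\frac1p\sum_{j=1}^p\E\|\x_j^{(t)}-\xb^{(t)}\|^2,\qquad
G_t=\frac1p\sum_{j=1}^p\E\|\g_j^{(t)}\|^2,\qquad
\rho=\frac1{1-\mu\eta_0}=1+\frac4{\alpha\tau}.
\]
All expectations are finite, by induction on $t$. Let $r_t\in\{0,\dots,\tau-1\}$ be the distance from $t$ to the first synchronization time that is at least $t$.

\section{Proof of Theorem~\ref{main}}
We first restate the hypothesis. Condition \eqref{rate} gives $e^{4/\alpha}\le\Lambda D(\beta+D)\le\Lambda\alpha(\alpha-\beta)$. Since $\Lambda\le1/32$ and $\beta\ge0$, this forces $\alpha>6$, so $\rho^\tau\le e^{4/\alpha}<2$. Since $\alpha\tau\le a$ and $(\alpha-\beta)\tau=a-4\kappa(1+C/p)$, it also gives $32\kappa^2\tau(\tau+C)\rho^\tau\le a\,(a-4\kappa(1+C/p))$. Dividing by $a^2$ and using $L\eta_0=4\kappa/a$, we have
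\begin{equation}\label{H}
\rho^\tau\le2,\qquad L\eta_0\Big(1+\frac Cp\Big)+2\rho^\tau L^2\eta_0^2\,\tau(\tau+C)\le1.
\end{equation}

The first lemma describes a single iteration.

\begin{lemma}\label{step}
For $0\le t<T$,
\begin{align}
\zeta_{t+1}&\le(1-\mu\eta_t)\zeta_t+\frac{L^2\eta_t}{2}V_t-\frac{\eta_t}{2}\Big[1-L\eta_t\Big(1+\frac Cp\Big)\Big]G_t+\frac{L\eta_t^2s}{2p},\label{descent}\\
V_{t+1}&\le\Big(1+\frac1\tau\Big)V_t+\eta_t^2(1+\tau+C)G_t+\eta_t^2s.\label{spread}
\end{align}
\end{lemma}

The second lemma is a linear combination of these two inequalities.

\begin{lemma}\label{potential}
Let $b(r)=\tau\rho^r\big((1+1/\tau)^r-1\big)$ and $\Phi_t=\zeta_t+\frac12L^2\eta_tb(r_t)V_t$. Under \eqref{H}, for $0\le t<T$,
\begin{equation}\label{rec}
\Phi_{t+1}\le(1-\mu\eta_t)\Phi_t+\frac{L\eta_t^2s}{2p}+\frac{2L^2\eta_t^3s}{\rho}\,r_{t+1}.
\end{equation}
\end{lemma}

It remains to sum \eqref{rec}. Put $n=t+a>4$, $m=n+1$ and $N=T+a$. Bernoulli's inequality gives $1-\mu\eta_t=1-4/n\le(n/m)^4$, and therefore also $(m/n)^3\le\rho$. Moreover $m^3/n^2\le n+4$. Multiplying \eqref{rec} by $m^3$ yields
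\begin{equation}\label{tele}
m^3\Phi_{t+1}\le\frac nm\,n^3\Phi_t+\frac{8\kappa s}{\mu p}\big(n+4+16\kappa p\,r_{t+1}\big).
\end{equation}
Note that $\Phi_0=\zeta_0$, $\Phi_T=\zeta_T$ and $\Phi_t\ge0$.

\medskip\noindent\textbf{Part (a).} Replace $n/m$ by $1$ and sum over $0\le t<T$. The sum telescopes to
\begin{equation}\label{sum}
N^3\zeta_T\le a^3\zeta_0+\frac{4\kappa s}{\mu p}\,T(T+2a+7)+\frac{128\kappa^2s}{\mu}\sum_{t=1}^{T}r_t.
\end{equation}
A period of length $\ell\le\tau$ contributes $\ell(\ell-1)/2$ to the last sum. That sum is thus at most $(\tau-1)T/2$, which proves \eqref{bound}.

If $2\le\tau\le T-2$, the bracket in $R_3$ is at least $T$. Hence $N^3pR_3\ge64\kappa^2s(1+1/p)(\tau-1)T/\mu$. This covers both the last term of \eqref{sum} and the amount $28\kappa sT/(\mu p)$ contributed by the $7$.

\medskip\noindent\textbf{Part (b).} This time keep the factor $n/m$. Multiply \eqref{tele} by $m$ and sum, to get
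\[
N^4\zeta_T\le a^4\zeta_0+\frac{8\kappa s}{\mu p}\sum_m m(m+K),\qquad K=3+16\kappa p(\tau-1),
\]
where $m$ runs over $a+1,\dots,a+T$. Let $S=\sum_m m=aT+T(T+1)/2$, so that $S\ge NT/2$. The hypothesis on $T$ gives $(T-1)/3\ge K+1$, whence
\[
\sum_m m(N-m)=\frac{aT(T-1)}2+\frac{(T-1)T(T+1)}6\ge\frac{T-1}{3}\,S\ge(K+1)S.
\]
Subtracting this from $(N+K)S$ gives
\[
\sum_m m(m+K)\le(N-1)S\le N\Big(S-\frac T2\Big)=\frac{NT(T+2a)}2.
\]
Dividing by $N^4$ proves $\zeta_T\le R_1+R_2$. Finally, $R_3\ge0$ in this range of $T$. \qed

\section{Proof of lemmas}
\subsection{Proof of Lemma~\ref{step}}
We omit the superscript $(t)$. Whether or not the machines average, $\xb^{(t+1)}=\xb-\frac{\eta_t}p\sum_j\gt_j$. By smoothness,
\[
\zeta_{t+1}\le\zeta_t-\frac{\eta_t}{p}\sum_j\E\langle\nabla F(\xb),\g_j\rangle+\frac{L\eta_t^2}{2}\,\E\Big\|\frac1p\sum_j\gt_j\Big\|^2.
\]
The last expectation is at most $G_t+(CG_t+s)/p$, by Assumptions \ref{a1} and \ref{a2} and Jensen's inequality. By Assumption~\ref{a3},
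\begin{align*}
2\langle\nabla F(\xb),\g_j\rangle&=\|\nabla F(\xb)\|^2+\|\g_j\|^2-\|\nabla F(\xb)-\g_j\|^2\\
&\ge2\mu(F(\xb)-F^*)+\|\g_j\|^2-L^2\|\x_j-\xb\|^2.
\end{align*}
Substituting both estimates gives \eqref{descent}.

The mean of $p$ points minimizes the average squared distance to them, and synchronization makes this distance zero. So in either case
\[
V_{t+1}\le\frac1p\sum_j\E\|\x_j-\eta_t\gt_j-\xb\|^2\le\frac1p\sum_j\E\|(\x_j-\xb)-\eta_t\g_j\|^2+\eta_t^2(CG_t+s).
\]
Now \eqref{spread} follows from $\|\mathbf u-\mathbf v\|^2\le(1+1/\tau)\|\mathbf u\|^2+(1+\tau)\|\mathbf v\|^2$. \qed

\subsection{Proof of Lemma~\ref{potential}}
Write $r=r_{t+1}$ and $b=b(r)$. Since $r\le\tau-1$ and $e^y-1\le2y$ on $[0,1]$, we have $0\le b\le2r\rho^{\tau-1}$. Add $\frac12L^2\eta_tb$ times \eqref{spread} to \eqref{descent}, and use $\eta_{t+1}\le\eta_t$:
\begin{align*}
\Phi_{t+1}\le{}&(1-\mu\eta_t)\zeta_t+\frac{L^2\eta_t}{2}\Big[1+\Big(1+\frac1\tau\Big)b\Big]V_t\\
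&-\frac{\eta_t}{2}\Big[1-L\eta_t\Big(1+\frac Cp\Big)-L^2\eta_t^2\,b\,(1+\tau+C)\Big]G_t\\
&+\frac{L\eta_t^2s}{2p}+\frac{L^2\eta_t^3s}{2}\,b.
\end{align*}
The first line is at most $(1-\mu\eta_t)\Phi_t$. Indeed, if $t$ is a synchronization time then $V_t=0$. Otherwise $r_t=r+1$, and
\[
1+\Big(1+\frac1\tau\Big)b\le\rho^r+\Big(1+\frac1\tau\Big)b=\frac{b(r+1)}{\rho}\le(1-\mu\eta_t)\,b(r_t).
\]
The second line is at most $0$ by \eqref{H}, because $b\,(1+\tau+C)\le2\rho^\tau(\tau-1)(1+\tau+C)\le2\rho^\tau\tau(\tau+C)$. In the third line, use $b\le4r/\rho$. \qed

\section{Proof of Theorem~\ref{ada}}
The arguments above use only that $0$ and $T$ are synchronization times and that no period is longer than $\tau$. In \eqref{sum} we now have $\sum_{t=1}^Tr_t=\frac12\sum_i\tau_i(\tau_i-1)$. \qed

\section{Proof of Proposition~\ref{lower}}
This appendix is not used in the proofs of the theorems. As in \cite{woodworth,gym}, take
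\[
F(x)=\tfrac12x^2+\tfrac12\max(x,0)^2,\qquad F'(x)=\tfrac32x+\tfrac12|x|.
\]
Start at $x^{(0)}=0$, and let the stochastic gradient be $F'(x)-\sigma\xi$, where $\xi$ is a fresh uniform sign. This amounts to sampling one of the two losses $F(x)\mp\sigma x$. Write $x_t$ for the model of machine $1$. By symmetry between the machines, $u_t=-\E\bar x^{(t)}$ satisfies
\begin{equation}\label{bias}
u_{t+1}=\big(1-\tfrac32\eta_t\big)u_t+\tfrac12\eta_t\,\E|x_t|.
\end{equation}
In particular, $u_t\ge0$.

\medskip\noindent\textbf{Step 1: a local model spreads out.} Fix $t<T$ and let $k=t\bmod\tau$. Rerun machine $1$ from time $t-k$ with its signs $\xi_l$ reversed, and call the iterates $x_i'$. Then $x'_t$ has the same law as $x_t$. For $t-k\le i\le t$ put
\[
\Delta_i=x_i-x_i',\qquad M_i=2\sigma\sum_{l=t-k}^{i-1}\eta_l\xi_l,\qquad \delta=\max_i\E|\Delta_i|.
\]
Since $F'$ is $2$-Lipschitz and $\tau\eta_0\le1/10$, the update rule gives $\E|\Delta_i-M_i|\le\delta/5$. Also $\E|M_i|\le\E|M_t|$ by Jensen's inequality. Hence $\delta\le\frac54\E|M_t|$, and so $\E|\Delta_t|\ge\frac34\E|M_t|$.

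A weighted sum of independent signs satisfies $\E M_t^4\le3(\E M_t^2)^2$. H\"older's inequality then gives $\E|M_t|\ge(\E M_t^2/3)^{1/2}\ge2\sigma\eta_t\sqrt{k/3}$. Therefore
\[
\E|x_t|\ge\tfrac12\E|\Delta_t|\ge\tfrac14\sigma\eta_t\sqrt k.
\]

\noindent\textbf{Step 2: the bias accumulates.} Since $t+a\le2T$, the last term of \eqref{bias} is at least $\sigma\sqrt k/(2T^2)$. Consider the final $q\tau$ iterations, where $q=\lfloor T/(12\tau)\rfloor\ge T/(24\tau)$. There are at most $T/12$ of them, and each has $t\ge11T/12$. So the product of their factors $1-\frac32\eta_t=1-6/(t+a)$ is at least $5/11$. Over any $\tau$ consecutive iterations, $\sum\sqrt k\ge\sum k/\sqrt\tau\ge\tau^{3/2}/4$. Thus
\[
u_T\ge\frac5{11}\cdot\frac{\sigma}{2T^2}\cdot\frac{T}{24\tau}\cdot\frac{\tau^{3/2}}4\ge\frac{\sigma\sqrt\tau}{500\,T}.
\]
As $F(x)\ge x^2/2$, we get $\zeta_T\ge u_T^2/2$, which is the claimed lower bound.

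\medskip\noindent\textbf{Step 3: the printed bound is smaller.} Here $R_1=0$ and $R_2\le8\sigma^2/(pT)$. The bracket in $R_3$ is at most $4T$, and $\tau\le T/40$. Hence $R_3\le2048\sigma^2\tau/(pT^2)\le52\sigma^2/(pT)$. \qed

\begin{remark}\label{rem:log}
The same function shows why the logarithm in \eqref{rate} must be positive. Use the stochastic gradient $(1+\sqrt p\,\xi)F'(x)$, so that $C=p$ and $\sigma=0$. Take $x^{(0)}=1$, $\tau=2$, $\alpha=40$ and $D=1$. Then $\beta=6$ and the logarithm is negative, so the inequality for $\alpha$ holds formally. But $\E|x_1|\ge2\eta_0\sqrt p$, and \eqref{bias} shows that $\zeta_T\to\infty$ as $p\to\infty$ for each fixed $T\ge2$. Meanwhile $R_1+R_2+R_3\le1$.
\end{remark}

\end{document}
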